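# SELF-NORMALIZED ASSOCIATED-KERNEL DENSITY ESTIMATORS AND THE RECTIFIABILITY OF THEIR SUPPORT

Claude

*Autonomous unpublished manuscript*

An associated-kernel estimator is usually divided by a random constant to make it a density. We ask on which supports this step can be avoided without loss in the rate of convergence. We consider $C^2$ densities with respect to a known Ahlfors regular measure of dimension $D$ on a compact subset of $\mathbb R^d$, the $\mathbb L^p$ risk for $1\le p\le2$, and nonnegative kernels that do not depend on the data. We prove that estimators with a non-random normalizing constant can attain the minimax rate only if $D$ is an integer and almost all of the support is covered by countably many $C^2$ submanifolds of dimension $D$. Conversely, under this condition they attain it once a part of arbitrarily small mass is removed from the support. On every support of non-integer dimension they lose a power of the sample size, and we find the smallest possible loss. In contrast, if $D>d-1$, and so always in the univariate case, a suitable associated-kernel estimator divided by its random normalizing constant attains the minimax rate.

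*MSC2020 subject classifications:* Primary 62G07, 62G20; secondary 28A75, 49Q22.

*Keywords and phrases:* Asymmetric kernel, minimax rate, normalizing constant, optimal transport, rectifiability.

## 1. Introduction

On the real line, a classical kernel estimator is nonnegative, integrates to one and has a bias of second order. On a restricted support these properties are harder to reconcile. Associated kernels, such as the beta kernel of Chen [11], change shape with the target point so as to keep the first and the third. They generally lose the second; see Kokonendji and Somé [19].

There are two remedies. The first divides the estimator by its total mass, a random variable studied by Esstafa, Kokonendji and Ngô [12] for continuous kernels and by Esstafa, Kokonendji and Somé [13] for discrete ones. The second uses a kernel that gives the same total mass to every observation. For the beta kernel these are the macro and micro normalizations of Gouriéroux and Monfort [14]; see also Jones and Henderson [16]. We determine how the choice between them depends on the support. To treat intervals, surfaces and irregular sets together, we take densities with respect to a known probability measure $\mu$ with compact support $\mathbb T\subset\mathbb R^d$.

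**DEFINITION 1.1.** *A kernel is a $\mu\otimes\mu$-integrable Borel function $(x,y)\mapsto K_x(y)\ge0$ on $\mathbb T^2$. We set*
$$m(x)=\int K_x(y)\,\mu(dy),\qquad q(y)=\int K_x(y)\,\mu(dx),$$
$$A(x)=\int (y-x)K_x(y)\,\mu(dy),\qquad B(x)=\int|y-x|^2K_x(y)\,\mu(dy).$$
*A sequence of kernels is "associated" if, for every $x\in\mathbb T$, we have $m(x)=1$, the support of $K_x\mu$ contains $x$, and $A(x),B(x)\to0$. A kernel is "self-normalized" if $q=1$ almost everywhere.*

Let $X_1,\dots,X_n$ be i.i.d. with $\mu$-density $f$. The unnormalized estimator, its normalizing constant and the normalized estimator are
$$\widetilde f_n(x)=\frac1n\sum_{i=1}^nK_x(X_i),\qquad C_n=\int\widetilde f_n\,d\mu=\frac1n\sum_{i=1}^nq(X_i),\qquad \widehat f_n=\frac{\widetilde f_n}{C_n},\tag{1.1}$$
with $\widehat f_n=1$ if $C_n=0$. The kernel may depend on $n$ and $\mu$ in any way, but not on the data.

The constant $C_n$ is non-random exactly when $q$ is almost everywhere constant, and then $\widehat f_n$ is the estimator of a self-normalized kernel. On their unbounded supports, the lognormal, Weibull and Gumbel kernels of [12, Example 2.2] all have a non-random constant. Averaged histograms [25], diffusion estimators [8] and estimators built on Bernstein–Durrmeyer operators [3] are self-normalized too.

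For a compact $\mathbb T\subset\mathbb R$ with Lebesgue measure, and under regularity assumptions, the comparison in [12, Proposition 3.7] reads
$$\mathbb E\|\widehat f_n-f\|_2^2<\mathbb E\|\widetilde f_n-f\|_2^2+\varepsilon$$
for each fixed $\varepsilon>0$ and $n$ large. This does not compare rates, and it does not say whether a random constant is ever needed. Minimax results are known for the beta, Dirichlet and gamma kernels [6, 5, 24]. The effect of the support has been studied by Bertin and Klutchnikoff [7] for local polynomials on singular domains, by Berenfeld and Hoffmann [4] on submanifolds, and by Kendrick [17] on rectifiable sets. In those works the geometry is assumed and a rate is deduced.

In this paper we deduce the geometry from the rate. Let $\mu$ be Ahlfors regular of dimension $D$, and consider $C^2$ densities. If self-normalized kernels attain the minimax rate, even in $\mathbb L^1$ and along a subsequence, then $\mu$ is rectifiable of class $C^2$. The converse holds after removing a set of small mass. For $d-1<D<d$, we also construct a normalized associated-kernel estimator that beats every self-normalized estimator by a power of $n$. To our knowledge, neither the characterization nor the separation has appeared before.

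The main proof transports $\mu$ to a cube and shows that a good self-normalized kernel forces the Brenier potential to be singular at $\mu$-almost every point. A theorem of Alberti [1] on convex functions then gives the submanifolds. Transport between a submanifold and a solid body was used by Brendle and Eichmair [9] to prove a Sobolev inequality. The closest results in spirit are the rectifiability theorems for measures under differential constraints of Menne [22] and Arroyo-Rabasa et al. [2], which we do not use.

Section 2 gives the assumptions and examples. Section 3 states the results, and Section 4 illustrates them. The longer proofs are in Section 5.

## 2. Assumptions and settings

We write $\mathbb B(x,r)$ for closed balls, $|V|$ for the Lebesgue measure of a set $V$, and $\|\cdot\|_p$ for the norm of $\mathbb L^p(\mu)$. After rescaling, $\mathbb T\subset\mathbb B:=\mathbb B(0,1)$. The class $\mathcal F$ consists of the $\mu$-densities such that

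**(A₀)** $f\in C^2(\mathbb R^d)$, and $|f|$, $|\nabla f|$ and $\|\nabla^2f\|$ are at most $2$ on $\mathbb B$.

For $0<D\le d$, we use two conditions on the reference measure.

**(A₁ᴰ)** $\mu(\mathbb B(x,r))\le c_1r^D$ for all $x\in\mathbb R^d$ and $r>0$.

**(A₂ᴰ)** $\mu(\mathbb B(x,r))\ge c_2r^D$ for all $x\in\mathbb T$ and $0<r\le1$, where $c_2>0$.

Together they say that $\mu$ is Ahlfors regular. The second implies that $\mathbb T$ is covered by $O(r^{-D})$ balls of radius $r$.

**DEFINITION 2.1.** *For an integer $D$, the measure $\mu$ is "$C^2$-rectifiable" if it is carried by countably many $D$-dimensional $C^2$ submanifolds of $\mathbb R^d$. A "patch" is the image of the closed unit ball of $\mathbb R^D$ under a $C^2$ embedding.*

Every such submanifold is a countable union of patches.

For $1\le p\le2$, the maximal risk of an estimator $f_n$ is
$$R_p(f_n)=\sup_{f\in\mathcal F}\big(\mathbb E_f\|f_n-f\|_p^p\big)^{1/p},$$
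which is nondecreasing in $p$. We compare three infima of this risk:

- $\mathcal M_{n,p}(\mu)$, over all estimators;
- $\mathcal N_{n,p}(\mu)$, over the normalized estimators $\widehat f_n$ with $m\equiv1$;
- $\mathcal S_{n,p}(\mu)$, over the estimators with a self-normalized kernel, with no condition on $m$.

If $\mu(E)>0$, we write $\mu_E=\mu(\cdot\cap E)/\mu(E)$. Finally, put $r_n(D)=n^{-2/(4+D)}$ and
$$k=\lceil D\rceil,\qquad\delta=D-k+1\in(0,1],\qquad D^*=k-1+\frac{2\delta}{1+\delta}=D+\frac{\delta(1-\delta)}{1+\delta}.\tag{2.1}$$
Thus $D^*\ge D$, with equality exactly when $D$ is an integer.

**REMARK 2.2.** If $m=1$ almost everywhere, Taylor's formula and (A₀) give
$$R_2(\widetilde f_n)^2\le\big\|\,2|A|+B\,\big\|_2^2+\frac2n\iint K^2\,d\mu\,d\mu.\tag{2.2}$$

**EXAMPLE 2.3.** The following measures, scaled to have mass one, satisfy (A₁ᴰ) and (A₂ᴰ).

1. Lebesgue measure on an interval or a convex body, with $D=d$.
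2. Length or area on a finite network of segments or a compact $C^1$ submanifold.
3. Hausdorff measure on a self-similar set with the open set condition, where $D>0$ is the similarity dimension.

Below, $c$ and $C$ are positive constants that may change from line to line. They never depend on $n$ or on the kernel.

## 3. Main results

We treat the normalized estimator, then the self-normalized one, and then compare them.

### 3.1. Normalized associated-kernel estimator

We first record the benchmark, whose proof is standard.

**PROPOSITION 3.1.** *Assume (A₁ᴰ) and (A₂ᴰ). For every compact $E\subset\mathbb T$ with $\mu(E)>0$ and every $p\in[1,2]$, we have $\mathcal M_{n,p}(\mu_E)\asymp r_n(D)$ as $n\to\infty$.*

PROOF. Take a grid of cubes of side $h=n^{-1/(4+D)}$. At most $Ch^{-D}$ of them meet $E$. The projection estimator on the piecewise affine functions in $\mathbb L^2(\mu_E)$ has squared bias at most $Ch^4$ and integrated variance at most $C/(nh^D)$. This gives the upper bound.

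For $c$ small, the cubes with $\mu_E$-mass at least $ch^D$ carry half of the mass. By (A₁ᴰ), we can select $2J\asymp h^{-D}$ of them whose concentric triples are disjoint. Let $b_j\ge0$ be a rescaled smooth bump equal to $1$ on the $j$th cube and supported in its triple. Then $\bar b_j:=\int b_j\,d\mu_E\asymp h^D$. For a small fixed $\lambda>0$, the functions
$$1+\lambda h^{2+D}\sum_{j=1}^J\theta_j\left(\frac{b_{2j-1}}{\bar b_{2j-1}}-\frac{b_{2j}}{\bar b_{2j}}\right),\qquad\theta\in\{0,1\}^J,$$
are $\mu_E$-densities satisfying (A₀). Changing one $\theta_j$ moves the density by $2\lambda h^{2+D}$ in $\mathbb L^1$, and by at most $C\lambda^2/n$ in squared Hellinger distance. Assouad's lemma [26, Chapter 2] bounds the $\mathbb L^1$ risk below by $cJh^{2+D}\asymp h^2$. ∎

In codimension less than one, associated kernels reach this benchmark.

**THEOREM 3.2.** *Assume (A₂ᴰ) with $d-1<D\le d$. There is a sequence of associated kernels such that, for all $n\ge1$,*
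$$R_2(\widetilde f_n)+R_2(\widehat f_n)\le C\,r_n(D),$$
*where $C$ depends only on $d$, $D$ and $c_2$. For a given $n$, the bound needs (A₂ᴰ) only for radii $r\ge r_n(D)/3$.*

### 3.2. Self-normalized estimator

For any kernel, define
$$\varepsilon_n(K)=R_1(\widetilde f_n)+\sqrt{n\operatorname{Var}(C_n)},$$
where the variance is taken under $f=1$. For a self-normalized kernel this is just the $\mathbb L^1$ risk. The next theorem says that the risk and the fluctuation of $C_n$ cannot both be too small.

**THEOREM 3.3.** *Assume (A₁ᴰ). For every kernel $K$ and every $n\ge1$,*
$$\varepsilon_n(K)\ge c\,r_n(D^*),$$
*where $c>0$ depends only on $d$, $D$ and $c_1$.*

When $D$ is an integer, this bound is of order $r_n(D)$. Our central result describes the supports on which that order can be attained.

**THEOREM 3.4.** *Assume (A₁ᴰ). If some kernels $K^{(n)}$ satisfy*
$$\liminf_{n\to\infty}\frac{\varepsilon_n(K^{(n)})}{r_n(D)}<\infty,$$
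*then $D$ is an integer and $\mu$ is $C^2$-rectifiable.*

Both proofs use the risk only at $d+1$ affine densities. Assuming more smoothness of $f$ therefore does not remove the obstruction. The following constructions show that the two theorems are sharp.

**PROPOSITION 3.5.**

1. *If $D$ is an integer and $\mu$ is carried by finitely many $D$-dimensional patches, then $\mathcal S_{n,2}(\mu)\le Cr_n(D)$.*
2. *If $d=1$ and (A₂ᴰ) holds, then $\mathcal S_{n,2}(\mu)\le Cr_n(D^*)$.*
3. *For every $d$ and every $0<D\le d$, some $\mu$ satisfying (A₁ᴰ) and (A₂ᴰ) has $\mathcal S_{n,2}(\mu)\le Cr_n(D^*)$.*

*In each case the kernels can be chosen to be associated.*

Theorems 3.2–3.4 and Proposition 3.5 are proved in Section 5.

### 3.3. $\mathbb L^p$-comparison

**THEOREM 3.6.** *Assume (A₁ᴰ) and (A₂ᴰ), and let $1\le p\le2$. The following are equivalent.*

*(a) $D$ is an integer and $\mu$ is $C^2$-rectifiable.*

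*(b) For every $\eta\in(0,1)$ there is a compact $E\subset\mathbb T$ with $\mu(E)>1-\eta$ and $\mathcal S_{n,p}(\mu_E)=O(\mathcal M_{n,p}(\mu_E))$.*

*If (a) fails, then $\mathcal S_{n,p}(\mu)/\mathcal M_{n,p}(\mu)\to\infty$. If $d-1<D<d$, then, as $n\to\infty$,*
$$\mathcal N_{n,p}(\mu)\asymp\mathcal M_{n,p}(\mu),\qquad\frac{\mathcal S_{n,p}(\mu)}{\mathcal N_{n,p}(\mu)}\ge c\,n^{\kappa},\qquad\kappa=\frac2{4+D}-\frac2{4+D^*}>0.\tag{3.1}$$
*For $d=1$ and $0<D\le1$, both orders are exact:*
$$\mathcal N_{n,p}(\mu)\asymp n^{-2/(4+D)},\qquad\mathcal S_{n,p}(\mu)\asymp n^{-(1+D)/(2+3D)}.\tag{3.2}$$

PROOF. Under (a), finitely many patches carry mass greater than $1-\eta$. Let $E$ be the part of $\mathbb T$ in their union. Propositions 3.1 and 3.5(1) give (b).

Under (b), each $\mu_E$ satisfies (A₁ᴰ). By Proposition 3.1 and Theorem 3.4, $D$ is an integer and $\mu_E$ is $C^2$-rectifiable. Letting $\eta\to0$ gives (a). The same two results, applied to $\mu$, show that the ratio tends to infinity when (a) fails.

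Finally, (3.1) follows from Proposition 3.1 and Theorems 3.2 and 3.3. Adding Proposition 3.5(2) gives (3.2). ∎

## 4. Illustrative applications

### 4.1. Self-similar supports

For these supports the characterization needs no exceptional set.

**COROLLARY 4.1.** *Let $\mu$ be as in Example 2.3(3), and let $1\le p\le2$. Then $\mathcal S_{n,p}(\mu)=O(\mathcal M_{n,p}(\mu))$ if and only if $D$ is an integer and $\mathbb T$ lies in a $D$-dimensional affine subspace.*

PROOF. Sufficiency follows from Propositions 3.1 and 3.5(1). For necessity, Theorem 3.6 shows that $\mu$ is $C^2$-rectifiable. Flatness then follows as in Mattila [21].

Indeed, let $x$ be a $\mu$-density point of one of the submanifolds. By (A₁ᴰ) and (A₂ᴰ), the set $\mathbb T\cap\mathbb B(x,r)$ lies within $o(r)$ of that submanifold, hence of its tangent plane. It also contains a similar copy of $\mathbb T$ with ratio at least $cr$. So $\mathbb T$ lies arbitrarily close to $D$-planes, and by compactness it lies in one. ∎

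Table 1 gives the resulting orders of the mean integrated squared error. The gaps are numerically modest, but no choice of self-normalized kernel closes them.

TABLE 1. *Exponent $a$, rounded, in the order $n^{-a}$ of the best maximal MISE.*

| Support | $D$ | $D^*$ | Normalized | Self-normalized |
|---|---|---|---|---|
| Interval | 1 | 1 | 0.800 | 0.800 |
| Middle-thirds Cantor set | 0.631 | 0.774 | 0.864 | 0.838 |
| Koch curve | 1.262 | 1.415 | 0.760 | at most 0.739 |
| Sierpiński triangle | 1.585 | 1.738 | 0.716 | at most 0.697 |

### 4.2. Two supports that are not fractal

*A continuously differentiable curve.* Let $\mathbb T$ be the graph of a $C^1$ function $g$ whose derivative is nowhere approximately differentiable; such derivatives exist by Jarník [15]. Let $\mu$ be normalized arc length. If $\mu$ were $C^2$-rectifiable, $g$ would agree with a $C^2$ function on a set of positive measure. Then $g'$ would be approximately differentiable at the density points of that set. Hence no self-normalized estimator attains the minimax rate $n^{-2/5}$ on this curve.

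*A finite union of intervals.* Let $\mathbb T$ consist of the $2^j$ intervals at stage $j$ of the Cantor construction, with normalized Lebesgue measure. This is a continuous univariate support as in [12]. With $D=\log2/\log3$, condition (A₁ᴰ) holds for all radii and (A₂ᴰ) holds for $r\ge3^{-j}$, with constants independent of $j$. Theorems 3.2 and 3.3 give
$$\mathcal S_{n,p}(\mu)\ge c\,n^\kappa\,\mathcal N_{n,p}(\mu)\qquad\text{for all }n\le3^{(j-1)(4+D)/2},$$
with $c$ independent of $j$. So, even among finite unions of intervals, the gain from a random normalizing constant has no bound that is uniform in the support and in $n$.

Two questions are left open. We do not determine $\mathcal N_{n,p}$ in general when $D\le d-1$. Nor do we characterize the $C^2$-rectifiable measures for which one may take $E=\mathbb T$ in Theorem 3.6(b).

## 5. Proofs of Theorems 3.2, 3.3 and 3.4 and of Proposition 3.5

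### 5.1. The normalized estimator

PROOF OF THEOREM 3.2. Let $h=n^{-1/(4+D)}$, so that $h^2=r_n(D)$. For $x\in\mathbb T$ and $u\in\mathbb R^d$, consider the ball
$$H(x,u)=\{y:\ |y-x|^2-2u\cdot(y-x)\le h^2\}=\mathbb B\big(x+u,\sqrt{|u|^2+h^2}\big).$$
Let $g$ range over the numbers $2^jh\le1/2$ with $j\ge0$. Put
$$v_g(x)=\inf_{|u|=g}\mu(H(x,u)),\qquad v(x)=\min\Big\{c_2h^D,\ \min_gv_g(x)\Big\}.$$
The map $(x,u)\mapsto\mu(H(x,u))$ is upper semicontinuous, so these functions are Borel. For $|u|=g$, the ball $H(x,u)$ contains $\mathbb B(x,h^2/(3g))$. Hence
$$v_g\ge c_2\big(h^2/(3g)\big)^D\qquad\text{and}\qquad v\ge ch^{2D}.\tag{5.1}$$

*Step 1: few targets have a small value of $v_g$.* We claim that
$$\mu\{v_g<s\}\le Cs\,h^{-D}(h/g)^{D-d+1}\qquad\text{for }0<s\le c_2h^D.\tag{5.2}$$
On $\{v_g<s\}$, choose $u(x)$ with $|u(x)|=g$ and $\mu(H(x,u(x)))<s$. Taking the first suitable point in a countable dense subset of the sphere makes this choice Borel. Put $z(x)=x+u(x)/2$. Fix a grid of cubes of diameter $h$, and partition $\{v_g<s\}$ into cells according to the cube containing $z(x)$.

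Write $e(x,y)=|y-x|^2-2u(x)\cdot(y-x)$. For $x,y$ in the same cell $P$,
$$e(x,y)+e(y,x)=4(z(y)-z(x))\cdot(y-x)-2|y-x|^2\le2|z(y)-z(x)|^2\le2h^2.$$
So $y\in H(x,u(x))$ or $x\in H(y,u(y))$. Integrating over $P\times P$ gives $\mu(P)^2\le2s\mu(P)$, that is, $\mu(P)\le2s$.

It remains to count the cells. We have $\operatorname{dist}(x+u(x),\mathbb T)\ge g-h$. Otherwise $H(x,u(x))$ would contain a ball of radius $h$ centered on $\mathbb T$, whose mass is at least $s$. Therefore
$$g/2-h\le\operatorname{dist}(z(x),\mathbb T)\le g/2.$$
Let $\mathcal V(r)=|\{z:\operatorname{dist}(z,\mathbb T)<r\}|$. The function $\mathcal V(r)/r^d$ is nonincreasing (Kneser [18]). For a finite set this holds because Voronoi cells are star-shaped about their centers, and the general case follows by monotone convergence. Also, (A₂ᴰ) gives $\mathcal V(g/2+2h)\le Cg^{d-D}$. The occupied cubes therefore have total volume at most
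$$\mathcal V(g/2+2h)-\mathcal V\big((g/2-2h)_+\big)\le C(h/g)\,g^{d-D}.$$
Their number is at most $Ch^{1-d}g^{d-D-1}$, which proves (5.2).

By (5.1) and (5.2),
$$\int\Big(\frac1{v_g}-\frac1{c_2h^D}\Big)_+d\mu=\int_0^{c_2h^D}\mu\{v_g<s\}\frac{ds}{s^2}\le Ch^{-D}\Big(\frac hg\Big)^{D-d+1}\log\frac{3g}h.$$
Since $D>d-1$, we can sum over $g$ to obtain
$$\int\frac{d\mu}v\le Ch^{-D}.\tag{5.3}$$

*Step 2: the kernel.* Fix $x\in\mathbb T$ and $|u|\le1/2$. If $|u|<h$, put $u'=0$. Otherwise put $u'=\theta u$, where $\theta\in(1/2,1]$ is chosen so that $|u'|$ is one of the numbers $g$. In both cases $\mu(H(x,u'))\ge v(x)$, and
$$|y-x|^2-2u\cdot(y-x)\le3h^2\qquad\text{for }y\in H(x,u').$$
Let $\mathcal K_N$ be the set of $\mu$-densities bounded by $N$. It is convex and weakly compact in $\mathbb L^2(\mu)$. Take $N=\lceil1/v(x)\rceil\le2/v(x)$. The uniform density on $H(x,u')$ belongs to $\mathcal K_N$, and its moments about $x$ satisfy $B-2u\cdot A\le3h^2$. By the minimax theorem, one element of $\mathcal K_N$ satisfies this for all $|u|\le1/2$ at once, that is, $|A|+B\le3h^2$.

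To make the choice Borel in $x$, fix a dense sequence in each $\mathcal K_N$ and let $\psi_x$ be its first term with $|A|+B<4h^2$. Put $K_x=(1-h^2)\psi_x+h^2$. By (5.1) and (5.3),
$$m\equiv1,\qquad|A|+B\le10h^2,\qquad h^2\le K\le Ch^{-2D},\qquad\iint K^2\,d\mu\,d\mu\le Ch^{-D}.\tag{5.4}$$
These kernels are associated, and (2.2) gives $R_2(\widetilde f_n)\le Ch^2$.

*Step 3: normalization.* As in [12], write $\widehat f_n-f=C_n^{-1}\{\widetilde f_n-f+(1-C_n)f\}$. Since $|C_n-1|\le\|\widetilde f_n-f\|_2$, we have
$$\|\widehat f_n-f\|_2\le6\|\widetilde f_n-f\|_2\qquad\text{on }\{C_n\ge1/2\}.$$
By (5.4), we always have $\widehat f_n\le Ch^{-2D-2}$. This settles bounded values of $n$.

For $n$ large, (5.4) gives $\mathbb EC_n\ge3/4$ and $\mathbb Eq(X_1)^2\le Ch^{-D}$, uniformly in $f\in\mathcal F$. Chernoff's bound, with $e^{-a}\le1-a+a^2/2$ for $a\ge0$, yields
$$\mathbb P(C_n<1/2)\le\exp\Big(-\frac n{32\,\mathbb Eq(X_1)^2}\Big)\le\exp(-ch^{-4}).$$
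This event thus contributes $O(h^4)$ to the squared risk. ∎

### 5.2. The lower bound and rectifiability

Throughout this subsection we assume (A₁ᴰ), and constants depend only on $d$, $D$ and $c_1$. The first lemma turns a bound on the risk into information on the kernel.

**LEMMA 5.1.** *Let $\varepsilon=\varepsilon_n(K)<\infty$ and $M\ge4$. Then*
$$\|m-1\|_1+\|q-1\|_1+\|A\|_1\le C\varepsilon,\tag{5.5}$$
$$\iint K\,\mathbf 1_{\{K>M\}}\,d\mu\,d\mu\le C\varepsilon\big(1+\sqrt{n/M}\big).\tag{5.6}$$

PROOF. By Jensen's inequality, the bias has $\mathbb L^1$ norm at most $\varepsilon$ for each $f\in\mathcal F$. For $f=1$ the bias is $m-1$. Let $\bar y=\int y\,\mu(dy)$. The density $f(y)=1+(y_i-\bar y_i)/2$ belongs to $\mathcal F$, and its bias is $(m-1)f+A_i/2$. This bounds $\|m-1\|_1$ and $\|A\|_1$. Under $f=1$, the variable $q(X_1)$ has mean $\int m\,d\mu$ and variance $n\operatorname{Var}(C_n)$. This completes (5.5).

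For (5.6), work under $f=1$ and put $\sigma(x)=\mathbb E|\widetilde f_n(x)-m(x)|$, so that $\int\sigma\,d\mu\le2\varepsilon$. The targets with $m(x)>2$ contribute at most $2\|m-1\|_1$.

Fix $x$ with $m(x)\le2$. Set $\xi_i=K_x(X_i)$, $\zeta_i=\xi_i\mathbf 1_{\{\xi_i>M\}}$ and $S=(\sum_i\zeta_i^2)^{1/2}$. Since $\zeta_i\le2|\xi_i-m(x)|$, symmetrization and Khintchine's inequality give $\mathbb ES\le6n\sigma$. We may assume $\sigma>0$, and we put $b=12n\sigma$.

By Markov's inequality, $\mathbb P(\max_i\zeta_i\le b)\ge1/2$. Restricting to the event that exactly one $\zeta_i$ exceeds $b$, we get $\mathbb ES\ge(n/2)\,\mathbb E[\zeta_1\mathbf 1_{\{\zeta_1>b\}}]$. Hence
$$\mathbb E[\zeta_1\mathbf 1_{\{\zeta_1>b\}}]\le12\sigma.$$
Next, $e^{-a^2}\ge1-a$ for $a\ge0$, so $(\mathbb Ee^{-\zeta_1^2/b^2})^n=\mathbb Ee^{-S^2/b^2}\ge1/2$. It follows that $\mathbb E[1-e^{-\zeta_1^2/b^2}]\le1/n$, and so $\mathbb E[\zeta_1^2\mathbf 1_{\{\zeta_1\le b\}}]\le2b^2/n$. Since $\mathbb P(\zeta_1>0)\le2/M$, the Cauchy–Schwarz inequality gives
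$$\mathbb E[\zeta_1\mathbf 1_{\{\zeta_1\le b\}}]\le24\,\sigma\sqrt{n/M}.$$
Adding the two bounds and integrating in $x$ proves (5.6). ∎

We now attach to $\mu$ a convex function that does not depend on the kernel.

**LEMMA 5.2.** *There are a function $\phi=\phi_0+|\cdot|^2/2$ on $\mathbb R^d$, with $\phi_0$ convex, $\sqrt d$-Lipschitz and zero at the origin, and a random pair $(X,W)$ such that*
$$X\sim\mu,\qquad W\in\partial\phi(X)\ \text{ a.s.},\qquad\mathbb P(W\in V)\le|V|\ \text{ for every compact }V.$$

PROOF. Among the couplings of $X\sim\mu$ with $Z$ uniform on $[0,1]^d$, take one that maximizes $\mathbb E[X\cdot Z]$. Its support is cyclically monotone. By Rockafellar's construction, it lies in the subdifferential of a convex function $\phi_0$ which is a supremum of affine functions with slopes in $[0,1]^d$; see [10] and [27, Section 2.3]. Subtract a constant so that $\phi_0(0)=0$, and put $W=X+Z\in\partial\phi(X)$.

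Two points $(x,z)$ and $(x',z')$ of the support satisfy $(x-x')\cdot(z-z')\ge0$. Hence $|z-z'|\le|(x+z)-(x'+z')|$, as in Minty [23]. So $Z=L(W)$ for a $1$-Lipschitz map $L$ defined on a compact set, and $\mathbb P(W\in V)\le|L(V)|\le|V|$. ∎

Let $\phi^*$ be the Legendre transform of $\phi$, and put
$$G(y,z)=\phi(y)+\phi^*(z)-y\cdot z.$$
This function is finite, continuous, nonnegative and convex in each variable. It vanishes exactly when $z\in\partial\phi(y)$. For $0<t\le1$, define
$$U_z^t=\{y\in\mathbb R^d:G(y,z)\le t\},\qquad V_y^t=\{z\in\mathbb R^d:G(y,z)\le t\}.$$
The function $G(\cdot,z)$ is $1$-strongly convex with minimum $0$. So $U_z^t$ is a convex body contained in a ball of radius $\sqrt{2t}$.

If $y\in\mathbb T$, $z\in V_y^t$ and $|e|=1$, then $z\cdot e\le\phi(y+e)-\phi(y)+t$. So $V_y^t$ is a compact convex subset of $\mathbb B(0,\sqrt d+3)$. It decreases to $\partial\phi(y)$ as $t\downarrow0$.

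With $k$ as in (2.1), let $\omega_t(y)$ be the supremum of the $(d-k)$-dimensional volumes of the orthogonal projections of $V_y^t$ on $(d-k)$-dimensional subspaces. If $k=d$, set $\omega_t=1$. In all cases $\omega_t\le C$ on $\mathbb T$.

**LEMMA 5.3.** *For every nonempty compact $E\subset\mathbb T$ and $0<t\le1$,*
$$\int_E|V_y^t|\,\mu(dy)\le C\,t^{D^*/2}\Big(\sup_E\omega_t\Big)^{\delta/(1+\delta)}.$$

PROOF. We drop the superscript $t$ and write $\omega=\sup_E\omega_t$. Fix $z$. By John's theorem, $U_z$ contains an ellipsoid whose dilate by the factor $d$ about its center contains $U_z$. Let $o$ be its center, $e_1,\dots,e_d$ its axes, and $s_1\ge\dots\ge s_d>0$ its semi-axes. Then $s_1\le\sqrt{2t}$. The body $U_z$ is covered by $C\prod_{i<k}(s_i/s_k)$ balls of radius $s_k$, so (A₁ᴰ) gives
$$\mu(U_z)\le C\,s_1\cdots s_{k-1}\,s_k^\delta.\tag{5.7}$$

Let $y\in E\cap U_z$. For $y'\in U_z$ and $z'\in V_y$, the identity
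$$(y'-y)\cdot(z'-z)=G(y',z)+G(y,z')-G(y,z)-G(y',z')$$
shows that $(y'-y)\cdot(z'-z)\le2t$. Suppose that $z+u$ and $z-u$ both lie in $V_y$. Taking $z'=z\pm u$ and $y'=o\pm s_ie_i$, we obtain $|u\cdot e_i|\le2t/s_i$.

We use this bound for the first $k$ coordinates of $u$, and the projection of $V_y$ for the others. It gives the following estimate for the Macbeath region [20] of $V_y$ at $z$:
$$|V_y\cap(2z-V_y)|\le\frac{(4t)^k\,\omega}{s_1\cdots s_k}.\tag{5.8}$$
Raise (5.8) to the power $\delta$ and multiply by (5.7). The factor $s_k$ cancels, and we get
$$\int_{E\cap U_z}|V_y\cap(2z-V_y)|^\delta\,\mu(dy)\le C\omega^\delta t^{k\delta}(s_1\cdots s_{k-1})^{1-\delta}\le C\omega^\delta t^{(1+\delta)D^*/2}.\tag{5.9}$$
Here we used $k\delta+(k-1)(1-\delta)/2=(1+\delta)D^*/2$.

For a compact convex set $V$, Fubini's theorem gives $\int_V|V\cap(2z-V)|\,dz=2^{-d}|V|^2$. The integrand is at most $|V|$ and $\delta\le1$, so
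$$|V|^{1+\delta}\le2^d\int_V|V\cap(2z-V)|^\delta\,dz.$$
Apply this to $V_y$ and integrate over $y\in E$. Since $z\in V_y$ if and only if $y\in U_z$, and $z$ stays in a fixed ball, (5.9) yields
$$\int_E|V_y|^{1+\delta}\,\mu(dy)\le C\omega^\delta t^{(1+\delta)D^*/2}.$$
Hölder's inequality ends the proof. ∎

The three lemmas combine into one inequality, from which both theorems follow.

**LEMMA 5.4.** *For every kernel $K$, every nonempty compact $E\subset\mathbb T$, $0<t\le1$ and $M\ge4$,*
$$\mu(E)\le C\varepsilon_n(K)\Big(\frac1t+\sqrt{\frac nM}\Big)+CM\,t^{D^*/2}\Big(\sup_E\omega_t\Big)^{\delta/(1+\delta)}.\tag{5.10}$$

PROOF. We may assume that $\varepsilon=\varepsilon_n(K)$ is finite. Since $W\in\partial\phi(X)$, we have $G(y,W)=\phi(y)-\phi(X)-W\cdot(y-X)$. Moreover, $W$ is bounded and $\phi$ is bounded on $\mathbb T$. By (5.5),
$$\mathbb E\int G(y,W)K_X(y)\,\mu(dy)=\int\phi\,(q-m)\,d\mu-\mathbb E[W\cdot A(X)]\le C\varepsilon.\tag{5.11}$$
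This is where the normalizing constant enters: when $q$ is close to $m$, the two terms in $\phi$ nearly cancel, however singular $\phi$ is.

Again by (5.5),
$$\mu(E)-C\varepsilon\le\int_Eq\,d\mu=\mathbb E\int_EK_X(y)\,\mu(dy).$$
We split the last integral into three parts. The part where $G(y,W)>t$ is at most $C\varepsilon/t$, by (5.11) and the nonnegativity of $G$ and $K$. The part where $K_X(y)>M$ is bounded by (5.6). By Lemma 5.2, the rest is at most
$$M\int_E\mathbb P(W\in V_y^t)\,\mu(dy)\le M\int_E|V_y^t|\,\mu(dy).$$
Lemma 5.3 now gives (5.10). ∎

PROOF OF THEOREM 3.3. Write $r=r_n(D^*)$. Then $nr^{2+D^*/2}=1$ and $nr^2\ge1$. Apply (5.10) with $E=\mathbb T$, $M=4nr^2$ and $t=\theta r$, where $0<\theta\le1$. We obtain
$$1\le\frac{C\varepsilon_n(K)}{\theta r}+C\theta^{D^*/2}.$$
Fix $\theta$ so small that the last term is at most $1/2$. Then $\varepsilon_n(K)\ge cr$. ∎

PROOF OF THEOREM 3.4. Theorem 3.3 forces $D^*=D$. So $D=k$ is an integer and $\delta=1$. If $D=d$ there is nothing more to prove, so assume $D<d$.

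The function $\omega_t$ is upper semicontinuous on $\mathbb T$. Indeed, for $0<\eta\le1$ and $y'$ close to $y$, the set $V_{y'}^t$ lies in the $\eta$-neighborhood of $V_y^t$, by continuity of $G$ and compactness. Passing to this neighborhood increases the volume of each projection by at most $C\eta$, by Steiner's formula. Also, $\omega_t$ decreases as $t\downarrow0$. Consider the Borel set
$$\Sigma=\Big\{y\in\mathbb T:\ \lim_{t\downarrow0}\omega_t(y)>0\Big\}.$$

We show that $\mu(\Sigma)=1$. Let $E\subset\mathbb T\setminus\Sigma$ be compact and nonempty. By Dini's theorem for upper semicontinuous functions, $\sup_E\omega_t\to0$ as $t\downarrow0$. Write $r_n=r_n(D)$. There is $\lambda<\infty$ such that $\varepsilon_n(K^{(n)})\le\lambda r_n$ along a subsequence. Fix $\Lambda\ge2$, and apply (5.10) with $t=\Lambda r_n$ and $M=\Lambda^2nr_n^2$. For large $n$ in the subsequence,
$$\mu(E)\le\frac{C\lambda}\Lambda+C\Lambda^{2+D/2}\Big(\sup_E\omega_{\Lambda r_n}\Big)^{1/2}.$$
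Let $n\to\infty$ and then $\Lambda\to\infty$. This gives $\mu(E)=0$, and inner regularity gives $\mu(\Sigma)=1$.

Next, every $y\in\Sigma$ satisfies $\dim\partial\phi(y)\ge d-D$. Otherwise the bounded sets $V_y^t$ would lie within distance $o(1)$ of an affine subspace of dimension less than $d-D$. Their $(d-D)$-dimensional projections would then have volume $o(1)$, uniformly in the projection, contrary to the definition of $\Sigma$.

We finally use the theorem of Alberti [1]: *if $\phi:\mathbb R^d\to\mathbb R$ is convex and $0<D<d$ is an integer, then $\{y:\dim\partial\phi(y)\ge d-D\}$ is covered by countably many $D$-dimensional $C^2$ submanifolds, up to a set of zero $D$-dimensional Hausdorff measure.* By (A₁ᴰ), the exceptional set is $\mu$-null. Hence $\mu$ is $C^2$-rectifiable. ∎

### 5.3. Construction of self-normalized kernels

Our kernels are averages of histograms, as in Scott [25], but the partitions are chosen by duality.

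**LEMMA 5.5.** *Let $\nu$ be a probability measure with support $T$ in the unit ball of $\mathbb R^\ell$, and let $\gamma,C_0>0$. Suppose that, for every $t\in(0,1]$ and every Borel map $w:T\to\mathbb R^\ell$ with $|w|\le1$, there is a Borel partition of $T$ into at most $C_0t^{-\gamma}$ cells such that*
$$(w(x)-w(y))\cdot(x-y)\le t\qquad\text{whenever $x$ and $y$ lie in the same cell.}\tag{5.12}$$
*Then, for every $\epsilon\in(0,1]$, some kernel relative to $\nu$ satisfies*
$$m=q=1\ \text{ a.e.},\qquad\|A\|_2+\|B\|_2\le C\epsilon,\qquad\iint K^2\,d\nu\,d\nu\le C\epsilon^{-\gamma}.\tag{5.13}$$

PROOF. The histogram kernel of a partition is $\sum_P\mathbf 1_P(x)\mathbf 1_P(y)/\nu(P)$, summed over the cells of positive mass. It is symmetric, has $m=q=1$ almost everywhere, and its squared $\mathbb L^2$ norm is the number of these cells.

Let $(w,s)$ be a unit vector of the Hilbert space $\mathbb L^2(\nu;\mathbb R^\ell\times\mathbb R)$. For a histogram kernel, symmetry gives
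$$\int(w\cdot A+sB)\,d\nu=\frac12\iint\Big[(s(x)+s(y))|x-y|^2-(w(x)-w(y))\cdot(x-y)\Big]K\,d\nu\,d\nu,\tag{5.14}$$
and the same identity holds on each cell. We construct a partition for which (5.14) is at most $20\epsilon$.

Put $\varrho=(|w|^2+s^2)^{1/2}$ and $J=\lfloor\log_2(1/\epsilon)\rfloor$. Let $E_0=\{\varrho\le1\}$, and $E_j=\{2^{j-1}<\varrho\le2^j\}$ for $1\le j\le J$. For $0\le j\le J$, partition $E_j$ by applying (5.12) with $t=2^{j/2}\epsilon$ to the map
$$x\mapsto\frac{2^{j+1}x-w(x)}{3\cdot2^j}\,\mathbf 1_{E_j}(x).$$
Keep $\{\varrho>2^J\}$ as one more cell. The total number of cells is at most $C_1\epsilon^{-\gamma}$, where $C_1$ depends only on $C_0$ and $\gamma$.

On a cell of $E_j$, the bracket in (5.14) is at most $3\cdot2^{3j/2}\epsilon$. Moreover, $\sum_j2^{3j/2}\nu(E_j)\le1+4\int\varrho^2d\nu=5$. Since $|A|+B\le6$, the last cell contributes at most $6\int_{\{\varrho>2^J\}}\varrho\,d\nu\le12\epsilon$. So (5.14) is at most $20\epsilon$.

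Now take the closed convex hull of the pairs $(A,B)$ of all histogram kernels with at most $C_1\epsilon^{-\gamma}$ cells. Let $Y$ be its element of least norm. If $Y\ne0$, every element of the hull has inner product at least $\|Y\|$ with $Y/\|Y\|$. Hence $\|Y\|\le20\epsilon$. Some finite convex combination of these kernels therefore has $\|(A,B)\|\le21\epsilon$. It satisfies the other conditions of (5.13) by convexity. ∎

PROOF OF PROPOSITION 3.5. By (2.2), a kernel satisfying (5.13) with $\epsilon\asymp r_n(2\gamma)$ has $R_2(\widetilde f_n)\le Cr_n(2\gamma)$. So it suffices to obtain (5.13) with the right $\gamma$.

(1) Every $\nu$ on the unit ball of $\mathbb R^D$ satisfies (5.12) with $\gamma=D/2$. To see this, use Minty's variable $x+w(x)$, and partition according to the cube of a grid of diameter $2\sqrt t$ that contains it. The inequality $a\cdot b\le|a+b|^2/4$ gives (5.12).

If $\mu$ is carried by one patch, pull it back by the embedding, apply Lemma 5.5, and push the kernel forward. By Taylor's formula, $|A|+B$ is multiplied by at most a constant. For finitely many patches, split $\mathbb T$, up to a null set, into Borel pieces $E_i$ of positive mass, each inside one patch. If $K^i$ is the kernel for $\mu_{E_i}$, then $\sum_i\mu(E_i)^{-1}K^i\mathbf 1_{E_i\times E_i}$ satisfies (5.13).

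(2) Let $r=t^{1/(1+D)}$. By (A₂ᴰ), there is an integer $N$ with $r^{-D}\le N\le Cr^{-D}$ such that at most $N$ intervals of a grid of mesh $r$ meet $\mathbb T$. Number them from left to right, and let $i(x)$ be the number of the one containing $x$. Partition $\mathbb T$ according to the value of $\lfloor i(x)+Nw(x)\rfloor$. There are at most $3N+1$ cells.

Suppose that $x$ and $y$ lie in one cell and $(w(x)-w(y))(x-y)>0$. Then $i(x)-i(y)$ and $N(w(x)-w(y))$ do not have opposite signs, and their sum has modulus less than $1$. So $i(x)=i(y)$ and $|w(x)-w(y)|<1/N$. The product in (5.12) is then at most $r/N\le t$. Hence Lemma 5.5 applies with $\gamma=D/(1+D)=D^*/2$.

(3) Let $\nu$ be an Ahlfors regular measure of dimension $\delta$ on the line: a Cantor measure if $\delta<1$, and Lebesgue measure on an interval if $\delta=1$. Let $\mu$ be its product with Lebesgue measure on $[0,1]^{k-1}$, rescaled and embedded in $\mathbb R^d$. It satisfies (A₁ᴰ) and (A₂ᴰ). Take the product of the kernels from (1) and (2), with the same $\epsilon$. The vectors $A$ are concatenated, the functions $B$ add, and the $\mathbb L^2$ norms multiply. So (5.13) holds with $\gamma=(k-1)/2+\delta/(1+\delta)=D^*/2$.

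It remains to make the kernels associated. Restrict $\epsilon$ to powers of $1/2$. Then $\sum_\epsilon\|B\|_2<\infty$, so $B(x)\to0$ and $m(x)=1$ outside one null set of targets. On that set, redefine $K_x$ as the uniform $\mu$-density on $\mathbb B(x,\epsilon)$. Then replace $K$ by $(1-\epsilon)K+\epsilon$. These changes preserve (5.13). Since $|A|^2\le B$, the resulting kernels satisfy Definition 1.1. ∎
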